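\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage, amsmath, amssymb, mathtools, bbm, amsthm, natbib, hyperref}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PReg}{\widehat{\mathrm{Reg}}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\swap}{\mathrm{swap}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

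\begin{document}

\title{Optimal Constraint Violation in Online Omniprediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online omniprediction with long-term constraints, one forecaster serves many agents, each of whom wants low regret and few violations of their own constraints. For $K$ actions and $T$ rounds, Bechavod, Lu, and Roth obtained $\tilde O(K\sqrt T)$ regret with cumulative violation $K$. We improve the dependence on $K$ exponentially in both bounds. One polynomial-time forecaster gives each of $N$ agents external regret $O(\sqrt{T\log(KNT)})$ with $O(\log K\log T)$ expected violations. More precisely, the number of violations is $O(\log T\cdot\log(1+K/\log T))$, and we show that this is optimal among algorithms with regret $T^{1-\Omega(1)}$. For swap regret, we show that linear dependence on $K$ is necessary. When external regret $R$ is required on each of $m$ intersecting subsequences, we show that the optimal violation is $\min\{m,T/R\}$ up to logarithmic factors. In particular, regret and violation can both be $\tilde O(\sqrt T)$ with logarithmic dependence on $m$, for arbitrary constraints and without a feasibility margin. The best previous rate of this kind was $\tilde O(T^{2/3})$, for linear constraints.
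\end{abstract}

\section{Introduction}\label{sec:intro}

A learner with long-term constraints picks an action $a_t$ from a set $\cA$ of size $K$ in each of $T$ rounds, while an adversary picks an outcome $y_t$. The learner collects utility $u(a_t,y_t)\in[0,1]$ and incurs costs $c_j(a_t,y_t)\in[-1,1]$ for $j\in[J]$. One cannot compete with actions that are feasible only on average \citep{MTY09}, so the comparison is with the set $\cA^\bc_{1:T}$ of actions whose costs are never positive. The two quantities to be kept small are
\[
\Reg_\ext(1:T)=\max_{b\in\cA^\bc_{1:T}}\sum_{t=1}^T\big(u(b,y_t)-u(a_t,y_t)\big),
\qquad
\CCV(1:T)=\max_{j\in[J]}\sum_{t=1}^T c_j(a_t,y_t).
\]
\citet{BLR25a} posed the \emph{omniprediction} version of this problem. A forecaster announces a prediction $p_t$ of $y_t$, and $N$ agents with different utilities and constraints act on it. The same predictions must work for all of them.

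At regret of order $\sqrt T$, two kinds of violation bounds are known. Eliminating actions once they are seen to be infeasible gives $\CCV\le K$. Together with regret $\tilde O(K\sqrt T)$ for every agent, this is the main theorem of \citet{BLR25a}. Penalizing infeasible actions gives a single learner $\CCV=\tilde O(\sqrt T\log K)$ \citep{SV25}. The first bound is polynomial in $K$, and the second is polynomial in $T$.

We show that the violation can be logarithmic in both parameters, for all agents at once. Its optimal order is
\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq n\ln\Big(1+\frac Kn\Big)\le\min\big\{K,\ \ln(K+1)\ln(T+2)\big\},
\qquad\text{where } n\coloneqq\ln(T+2).
\end{equation}
Our main result (Theorem~\ref{thm:main}) is that, with probability $1-\delta$, every agent has
\[
\Reg_\ext(1:T)=O\Big(\sqrt{T\ln(KNT/\delta)}\Big),
\qquad
\CCV(1:T)\le\min\big\{K-1,\ 22\Gamma+\ln(2N/\delta)\big\}.
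\]
The second bound holds even for the number of rounds in which any constraint is violated. Conversely, any algorithm with regret $T^{1-\Omega(1)}$ suffers $\Omega(\Gamma)$ expected violation on some sequence, provided $\ln K\le T^{1-\Omega(1)}$ (Theorem~\ref{thm:lb-external}).

We also consider guarantees that hold on each of $m$ intersecting subsequences $S$, each with its own benchmark. Here \citet{BLR25a} obtain violation $Km$. A follow-up \citep{BLR25b} makes the dependence on $m$ logarithmic when the constraints are linear. Its regret and violation are $\tilde O(T^{2/3})$ unless the benchmark is restricted to actions that are feasible with a margin. We obtain $\tilde O(\sqrt T)$ with neither linearity nor a margin, and we determine the trade-off between external regret and violation up to logarithmic factors.

\subsection{Our Results in More Detail}

Write $\Lambda=\ln(KmNT/\delta)$, with $m=1$ when only the full sequence is of interest.

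\paragraph{Handling Constraints via Tempering}
Our agents eliminate infeasible actions. Among the survivors they play a smoothed best response to the sum of the predictions so far, and they raise the temperature of this response after eliminations (Algorithm~\ref{alg:tempered}). Eliminating an action that carried probability lowers the smoothed value of the benchmark but leaves the agent's past utility unchanged. The agent therefore gains on the benchmark in proportion to the temperature, and spends half of this gain on a higher temperature. Its lead grows geometrically with its violations. Since the lead cannot exceed $T$, there are only logarithmically many violations (Theorem~\ref{thm:violations}).

\paragraph{Making Predictions}
The agents evaluate their utilities only at the predictions. Theorem~\ref{thm:transfer} gives a forecaster under which true regret exceeds predicted regret by $O(\sqrt{T\Lambda})$ for external regret and by $O(\sqrt{KT\Lambda})$ for swap regret. This step adapts known methods to agents who randomize.

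\paragraph{Extension to Subsequences}
Section~\ref{sec:subsequence} gives three decision rules. Their guarantees on every subsequence $S$ are listed below, up to constant factors, for a parameter $\eta\in(0,1/2]$. The first two rules allow arbitrary constraints. The third requires affine constraints and keeps no state, as in \citet{BLR25b}; in its row, $\Lambda$ includes an additive $\ln J$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
 & External regret & Swap regret & Violation\\
\hline
Theorem~\ref{thm:nomination} & $\sqrt{|S|\Lambda}$ & & $m\Gamma+\ln(mN/\delta)$\\
Theorem~\ref{thm:random-sets} & $\sqrt{|S|\Lambda}+\Lambda/\eta$ & $\sqrt{K|S|\Lambda}+K\Lambda/\eta$ & $\min\{Km,\ \eta|S|+\Lambda\}$\\
Theorem~\ref{thm:stateless} & $\sqrt{|S|\Lambda}+\Lambda/\eta$ & $\sqrt{K|S|\Lambda}+K\Lambda/\eta$ & $\eta|S|+\sqrt{|S|\Lambda}$\\
\hline
\end{tabular}
\end{center}

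\paragraph{Lower Bounds and Scope}
The theorem of \citet{BLR25a} also covers swap regret, whereas our logarithmic violation bound is for external regret. This restriction is necessary: swap regret $R$ forces $\Omega(\min\{K,T/R\})$ violation (Theorem~\ref{thm:lb-swap}). External regret $R$ on $m$ subsequences forces $\Omega(\min\{m,T/R\})$ violation (Theorem~\ref{thm:lb-subsequence}). All our results concern the benchmark defined by realized costs. We do not treat the second benchmark of \citet{BLR25a}, which is defined by expected costs.

\subsection{Related Work}

\paragraph{Omniprediction and Forecasting for Downstream Agents}
Omnipredictors are due to \citet{GKRSW22}. Online forecasts that give many agents low external or swap regret were developed by \citet{KLST23}, \citet{NRRX23}, \citet{RS24}, and \citet{HW24}, and more recently by \citet{RDKOST26}. The two papers of \citet{BLR25a,BLR25b} are the closest to ours. From the first we take the model, elimination, and the idea of best responding within a union of per-subsequence candidates. From the second we take the idea of acting on predicted feasibility. Our forecaster is an instance of defensive forecasting \citep{VTS05} with tests like those of \citet{NRRX23}. Each round it solves an expected variational inequality, as in \citet{FP26}. We claim no novelty for this template.

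\paragraph{Online Learning with Long-Term Constraints}
For convex losses and constraints, \citet{SV24} obtain $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ violation, with a matching lower bound in dimension at least $T$. For $K$ experts and $\gamma\in[0,1]$, \citet{SV25} obtain regret $O(\sqrt{T\ln K}+T^\gamma)$ and violation $O(T^{1-\gamma}\ln K\ln T)$. Their violation reaches $O(\ln K\ln T)$ only at $\gamma=1$, where the regret bound is vacuous. To our knowledge, Theorem~\ref{thm:main} is therefore new even for one learner.

For projected gradient descent with $O(\sqrt T)$ regret, \citet{BMV26a} prove $O(T^{1/3})$ violation in the plane, and \citet{BMV26b} prove a lower bound of $\Omega(T^{(d-1)/(2d)})$ for that algorithm in dimension $d$. Appendix~\ref{app:convex} shows that tempering gives $O(d\ln^2T)$ violation in the convex setting, with regret $O(\sqrt{dT\ln T})$.

\paragraph{Techniques}
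Bounding an exponentially growing quantity by using that regret is at least $-T$ is a step from \citet{SV24,SV25}. There the growing quantity is a penalty; here it is a temperature. In optimization over nested feasible sets, accumulated slack in the loss is used in a related way to limit movement; see \citet{SC26} and the references there. We also use the be-the-leader argument \citep{KV05} and the shifted entropy of \citet{BCN14}. Algorithm~\ref{alg:random-sets} draws on Winnow \citep{L88}, on sleeping experts \citep{FSSW97,BM07}, and on the exchange of one type of mistake for another in apple tasting \citep{HLL00}.

\section{Model and Preliminaries}\label{sec:model}

The outcome space is $\cY=[0,1]^d$, the action set $\cA$ has size $K\ge2$, and the horizon $T\ge2$ is known. There are $N$ agents. Each has a utility $u:\cA\times\cY\to[0,1]$ and constraints $c_1,\dots,c_J:\cA\times\cY\to[-1,1]$, all known to the forecaster. We omit the agent from the notation.

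\begin{assumption}
For every agent and action $a$, the function $u(a,\cdot)$ is affine.
\end{assumption}

The constraints are arbitrary, except in Theorem~\ref{thm:stateless}. No Lipschitz constant is needed, because an affine map from $\cY$ to $[-1,1]$ has a gradient of $\ell_1$ norm at most $2$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Knowing all earlier rounds, the adversary chooses a feature $x_t$ and a distribution $Y_t$ on $\cY$. The feature is made public.
\item The forecaster draws and announces a prediction $p_t\in\cY$.
\item Each agent draws an action $a_t\sim q_t(\cdot\mid p_t)$ using fresh randomness.
\item The outcome $y_t\sim Y_t$ is drawn, independently of the draws in steps 2 and 3, and is revealed.
\end{enumerate}
The \emph{public history} at round $t$ consists of $(x_s,p_s,y_s)_{s<t}$ and $x_t$. A \emph{response rule} specifies the map $p\mapsto q_t(\cdot\mid p)\in\Delta(\cA)$ as a function of the public history, so the forecaster can evaluate it. We abbreviate $q_t=q_t(\cdot\mid p_t)$. Let $\cG_t$ be generated by all earlier rounds together with $x_t,p_t,y_t$. Conditionally on $\cG_t$, the action $a_t$ has distribution $q_t$. Ties are always broken by a fixed order on $\cA$.

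Let $\cS$ be a collection of $m$ subsequences that cover $[T]$. Whether $t\in S$ is determined by $(t,x_t)$, and $\cS_t=\{S\in\cS:t\in S\}$. Put
\[
z_t(a)=\1\Big[\max_j c_j(a,y_t)>0\Big],\qquad
\cA_S^\bc=\{b\in\cA: z_t(b)=0\text{ for all }t\in S\}.
\]

\begin{definition}[Violation]
Let $\CCV(S)=\max_j\sum_{t\in S}c_j(a_t,y_t)$ and $\Viol(S)=\sum_{t\in S}z_t(a_t)$.
\end{definition}

We have $\CCV(S)\le\Viol(S)$, and this remains true if costs are replaced by their positive parts.

\begin{definition}[True and Predicted Regret]
For $\phi:\cA\to\cA$, let
\begin{align*}
\Reg(\phi,S)&=\sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big),\\
\PReg(\phi,S)&=\sum_{t\in S}\sum_{a\in\cA}q_t(a)\big(u(\phi(a),p_t)-u(a,p_t)\big).
\end{align*}
The swap regret $\Reg_\swap(S)$ is the maximum of $\Reg(\phi,S)$ over $\phi:\cA\to\cA_S^\bc$. The external regret $\Reg_\ext(S)$ is the maximum over the constant maps among these.
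\end{definition}

As in earlier work, guarantees on regret, $\CCV$, and $\Viol$ are asserted for those agents and subsequences whose benchmark $\cA_S^\bc$ turns out to be nonempty. Constants in $O(\cdot)$ are absolute. We use repeatedly that $\ln(1+x)\ge x/2$ on $[0,1]$ and that $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.

\section{Tempered Elimination and Constraint Violation Bounds}\label{sec:tempered}

An agent who best responds among the surviving actions can be made to violate $K-1$ times. With constant utilities its action is predictable, and the adversary can make exactly that action infeasible. Our agents therefore randomize.

With $n$ as in \eqref{eq:Gamma}, set $\varepsilon=\min\{1,n/K\}$ and $H=\ln(1+1/\varepsilon)\ge\ln2$. Define the shifted entropy
\[
\psi(q)=\sum_{a\in\cA}\chi(q(a)),\qquad \chi(x)=(x+\varepsilon)\ln(1+x/\varepsilon)-x.
\]
The function $\chi$ is strictly convex, $\chi(0)=0$, and $\chi'(x)=\ln(1+x/\varepsilon)\in[0,H]$ on $[0,1]$. Hence $0\le\psi\le H$ on $\Delta(\cA)$.

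\begin{algorithm}[H]
Initialize $C_1=\cA$, $U_0\equiv0$, and $\tau_1=1/H$\;
\For{$t=1$ \KwTo $T$}{
Receive $p_t$ and set $U_t(a)=U_{t-1}(a)+u(a,p_t)$ for all $a$\;
Draw $a_t$ from $q_t=\argmax_{q\in\Delta(C_t)}\{\langle q,U_t\rangle-\tau_t\psi(q)\}$\;
Observe $y_t$, and set $D_t=\{a\in C_t:z_t(a)=1\}$ and $C_{t+1}=C_t\setminus D_t$\;
Set $\beta_t=\sum_{a\in D_t}\big(q_t(a)-\varepsilon\ln(1+q_t(a)/\varepsilon)\big)$ and $\tau_{t+1}=\tau_t\big(1+\beta_t/(2H)\big)$\;
If $C_{t+1}=\emptyset$, stop and play a fixed action from then on\;
}
\caption{Tempered Elimination}\label{alg:tempered}
\end{algorithm}

Explicitly, $q_t(a)=\varepsilon\max\{0,e^{(U_t(a)-\mu)/\tau_t}-1\}$ for $a\in C_t$, where $\mu$ makes the probabilities sum to one. The updates do not use the sampled action, so this is a response rule. Also $0\le\beta_t\le1$, so the temperature $\tau_t$ never decreases. The next proposition shows that a high temperature certifies a large lead over every surviving action.

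\begin{proposition}\label{prop:lead}
For all predictions and outcomes, every $t\le T$, and every $b\in C_{t+1}$,
\begin{equation}\label{eq:lead}
U_t(b)-\sum_{s=1}^t\langle q_s,u(\cdot,p_s)\rangle\le2-H\tau_{t+1}\le1.
\end{equation}
\end{proposition}

\begin{proof}
For $0\le s\le t$ let
\[
\Psi_s=\max_{q\in\Delta(C_{s+1})}\{\langle q,U_s\rangle-\tau_{s+1}\psi(q)\}.
\]
Then $\Psi_0\le0$ and $\Psi_t\ge U_t(b)-H\tau_{t+1}$.

Fix $s\ge1$ and put $F(q)=\langle q,U_s\rangle-\tau_s\psi(q)$. Let $B_\chi(x,x')=\chi(x)-\chi(x')-\chi'(x')(x-x')\ge0$. For every $q\in\Delta(C_{s+1})$ we have the identity
\[
F(q)=F(q_s)+\langle\nabla F(q_s),q-q_s\rangle-\tau_s\sum_aB_\chi(q(a),q_s(a)).
\]
The inner product is nonpositive, because $q_s$ maximizes $F$ over the convex set $\Delta(C_s)$, which contains $q$. The distribution $q$ vanishes on $D_s$, and $B_\chi(0,x)=x-\varepsilon\ln(1+x/\varepsilon)$. So the last sum is at least $\beta_s$, and $F(q)\le F(q_s)-\tau_s\beta_s$. Since $\tau_{s+1}\ge\tau_s$ and $\psi\ge0$, it follows that
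\[
\Psi_s\le F(q_s)-\tau_s\beta_s\le\Psi_{s-1}+\langle q_s,u(\cdot,p_s)\rangle-2H(\tau_{s+1}-\tau_s).
\]
Summing over $s$ gives
\[
U_t(b)-H\tau_{t+1}\le\sum_{s=1}^t\langle q_s,u(\cdot,p_s)\rangle-2H(\tau_{t+1}-\tau_1).
\]
Now use $H\tau_{t+1}\ge H\tau_1=1$.
\end{proof}

\begin{theorem}\label{thm:violations}
For all predictions and outcomes, Algorithm~\ref{alg:tempered} satisfies
\[
\sum_{t:\,C_t\ne\emptyset}\langle q_t,z_t\rangle\le11\Gamma.
\]
Consequently, against any forecaster and adversary, with probability at least $1-\delta$,
\[
\Viol(1:T)\le\min\{K-1,\ 22\Gamma+\ln(1/\delta)\}.
\]
\end{theorem}

\begin{proof}
When $C_s\neq\emptyset$ we have $\langle q_s,z_s\rangle=q_s(D_s)$. The sets $D_s$ are disjoint, so the sum is at most $K$. If $K<n$, then $K\le2\Gamma$ and the first claim follows. Assume $K\ge n$, so that $\varepsilon K=n$ and $\Gamma=nH$.

Let $t\in\{0,\dots,T\}$ be the largest index with $C_{t+1}\ne\emptyset$. The left side of \eqref{eq:lead} is at least $-T$, so $\tau_{t+1}/\tau_1=H\tau_{t+1}\le T+2$. Since $\beta_s/(2H)\le1$,
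\[
\sum_{s\le t}\frac{\beta_s}{4H}\le\sum_{s\le t}\ln\Big(1+\frac{\beta_s}{2H}\Big)=\ln\frac{\tau_{t+1}}{\tau_1}\le n.
\]
The inequality $\ln r\le r/2$ gives $x-\varepsilon\ln(1+x/\varepsilon)\ge(x-\varepsilon)/2$. Hence $q_s(D_s)\le2\beta_s+\varepsilon|D_s|$. At most one round after $t$ begins with a nonempty set of survivors. The whole sum is therefore at most
\[
8nH+\varepsilon K+1=8nH+n+1\le11nH,
\]
where we used $H\ge\ln2$ and $n\ge1$.

If the benchmark is nonempty, then so is every $C_t$. Each violation then eliminates the action played, so there are at most $K-1$ violations. The other bound follows from Lemma~\ref{lem:concentration} with $X_t=z_t(a_t)$ and $\theta=1$.
\end{proof}

\section{Predictions for Randomized Agents and Regret Bounds}\label{sec:regret}

Benchmark actions are never eliminated, so Proposition~\ref{prop:lead} bounds the predicted external regret by $1$. It remains to make predictions under which true regret is close to predicted regret. We express the required unbiasedness through bets against the forecaster.

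\begin{definition}[Bet]
A bet assigns to each round $t$, as a function of the public history, maps $g_t:\cY\times\cY\to[-1,1]$ and $\xi_t:\cY\to\bR^d$ such that
\[
\|\xi_t(p)\|_2\le2\qquad\text{and}\qquad g_t(p,y)\le\langle\xi_t(p),y-p\rangle\qquad\text{for all }p,y\in\cY.
\]
\end{definition}

\begin{lemma}\label{lem:bets}
Given $M$ bets, Algorithm~\ref{alg:forecaster} ensures that with probability at least $1-\delta$, every one of them satisfies
\[
\prod_{t=1}^T\big(1+g_t(p_t,y_t)\big)\le eM/\delta.
\]
It evaluates each $\xi_t$ at $4dT^2$ points in round $t$.
\end{lemma}

The algorithm and the proof are in Appendix~\ref{app:forecaster}.

\begin{theorem}\label{thm:transfer}
Fix $\cS$ and a response rule for each agent. There is a forecaster such that, with probability at least $1-\delta$, for every agent and every $S\in\cS$,
\begin{align*}
\Reg(\phi,S)&\le\PReg(\phi,S)+O\big(\sqrt{|S|\Lambda}\big)&&\text{for all constant }\phi,\\
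\Reg(\phi,S)&\le\PReg(\phi,S)+O\big(\sqrt{K|S|\Lambda}\big)&&\text{for all }\phi:\cA\to\cA.
\end{align*}
It uses $\mathrm{poly}(d,K,m,N,T)$ arithmetic operations and evaluations of the response rules.
\end{theorem}

\begin{proof}
Let $\Theta=\{2^{-i}:2\le i\le2+\lceil\log_2T\rceil\}$. Consider an agent, a subsequence $S$, an action $b$, a stake $\theta\in\Theta$, and a set $B\subseteq\cA$ that is either a singleton or all of $\cA$. Define
\[
f_t(p,y)=\1[t\in S]\sum_{a\in B}q_t(a\mid p)\big(u(b,y)-u(a,y)\big),
\qquad
g_t(p,y)=\theta\big(f_t(p,y)-f_t(p,p)\big).
\]
The function $f_t(p,\cdot)$ is affine with values in $[-1,1]$. So $g_t$ is a bet, with $\xi_t(p)$ its gradient in $y$. Run Algorithm~\ref{alg:forecaster} on all these bets. Their number $M$ satisfies $\ln(2eM/\delta)=O(\Lambda)$.

Put $\nu_B=\sum_{t\in S}q_t(B)$. We have $|g_t(p_t,y_t)|\le2\theta\1[t\in S]q_t(B)\le1/2$. Take logarithms in Lemma~\ref{lem:bets} and use $\ln(1+x)\ge x-x^2$. With probability at least $1-\delta/2$, for all the bets,
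\[
\sum_tf_t(p_t,y_t)\le\sum_tf_t(p_t,p_t)+4\theta\nu_B+O(\Lambda)/\theta.
\]
Next let $X_t=\1[t\in S,\,a_t\in B]\,(u(b,y_t)-u(a_t,y_t))$. Then $\E[X_t\mid\cG_t]=f_t(p_t,y_t)$ and $\E[X_t^2\mid\cG_t]\le\1[t\in S]q_t(B)$. By Lemma~\ref{lem:concentration} and a union bound, with probability at least $1-\delta/2$, for all the bets,
\[
\sum_tX_t\le\sum_tf_t(p_t,y_t)+\theta\nu_B+O(\Lambda)/\theta.
\]
Both inequalities hold for all stakes at once. Since $\nu_B\le T$ and $\Lambda\ge1$, we can choose $\theta\in\Theta$ within a factor of two of $\min\{1/4,\sqrt{\Lambda/\nu_B}\}$. This gives
\begin{equation}\label{eq:transfer}
\sum_tX_t\le\sum_tf_t(p_t,p_t)+O\big(\sqrt{\nu_B\Lambda}+\Lambda\big).
\end{equation}

For the constant map $\phi\equiv b$, apply \eqref{eq:transfer} with $B=\cA$, for which $\nu_B=|S|$. For general $\phi$, sum \eqref{eq:transfer} over $a\in\cA$ with $B=\{a\}$ and $b=\phi(a)$. As $\sum_a\nu_{\{a\}}=|S|$, Cauchy--Schwarz bounds the total error by $O(\sqrt{K|S|\Lambda}+K\Lambda)$. Finally, $\Reg(\phi,S)-\PReg(\phi,S)\le2|S|$ always holds, and $\min\{|S|,x\}\le\sqrt{|S|x}$. So the additive terms $\Lambda$ and $K\Lambda$ can be dropped.
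\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose each of the $N$ agents runs Algorithm~\ref{alg:tempered}. There is a polynomial-time forecaster such that, with probability at least $1-\delta$, every agent has
\[
\Reg_\ext(1:T)=O\Big(\sqrt{T\ln(KNT/\delta)}\Big)
\quad\text{and}\quad
\CCV(1:T)\le\Viol(1:T)\le\min\Big\{K-1,\ 22\Gamma+\ln\frac{2N}\delta\Big\}.
\]
If the adversary always leaves an agent's benchmark nonempty, that agent also has $\E[\Viol(1:T)]\le11\Gamma$.
\end{theorem}

\begin{proof}
We have $\cA^\bc_{1:T}=C_{T+1}$, so Proposition~\ref{prop:lead} bounds the predicted regret against each benchmark action by $1$. Apply Theorem~\ref{thm:transfer} with $\cS=\{[T]\}$ and failure probability $\delta/2$. Apply Theorem~\ref{thm:violations} to each agent with failure probability $\delta/(2N)$. The last claim follows from $\E[z_t(a_t)\mid\cG_t]=\langle q_t,z_t\rangle$.
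\end{proof}

\begin{remark}\label{rem:swap}
An agent who needs swap regret can instead best respond to $p_t$ within $C_t$, as in \citet{BLR25a}. Its predicted regret against any map into the benchmark is nonpositive. Theorem~\ref{thm:transfer} then gives swap regret $O(\sqrt{KT\Lambda})$ with at most $K-1$ violations. Different agents may use different rules with the same forecaster.
\end{remark}

\section{Simultaneous Guarantees on Multiple Subsequences}\label{sec:subsequence}

\subsection{Few Subsequences}

When $m$ is small, the agent can keep one copy of Algorithm~\ref{alg:tempered} for each $S\in\cS$, running on the rounds of $S$ only. In round $t$, every active copy that still has survivors independently draws a \emph{nominee} from its distribution. The agent plays the nominee with the largest value of $u(\cdot,p_t)$, or a fixed action if there is none. We call this the \emph{nomination rule}. Its distribution is that of a maximum of independent variables, so it can be computed in polynomial time.

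\begin{theorem}\label{thm:nomination}
Suppose each agent uses the nomination rule. There is a polynomial-time forecaster such that, with probability at least $1-\delta$, for every agent and every $S\in\cS$,
\[
\Reg_\ext(S)=O\big(\sqrt{|S|\Lambda}\big),\qquad
\Viol(S)\le\min\{Km,\ 22m\Gamma+\ln(2mN/\delta)\}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lead} and the first claim of Theorem~\ref{thm:violations} hold pathwise on any run of at most $T$ rounds, so they apply to each copy. Let $\cA_S^\bc\ne\emptyset$. Then copy $S$ has a nominee in every round of $S$, and the action played has at least its predicted utility. By Proposition~\ref{prop:lead}, the predicted regret on $S$ against any $b\in\cA_S^\bc$ is at most $1$. Theorem~\ref{thm:transfer} with failure probability $\delta/2$ gives the regret bound.

A violation in a round of $S$ is a violation by the nominee of some copy, and that copy eliminates the action. This can happen at most $Km$ times. For the same reason, $\langle q_t,z_t\rangle$ is at most the sum of the violation probabilities of the nominees. Theorem~\ref{thm:violations} then gives $\sum_{t\in S}\langle q_t,z_t\rangle\le11m\Gamma$. Conclude with Lemma~\ref{lem:concentration}, taking $X_t=\1[t\in S]z_t(a_t)$, $\theta=1$, and failure probability $\delta/(2mN)$.
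\end{proof}

\subsection{Many Subsequences}

When $m$ is large, the agent cannot afford a violation for each subsequence. It must sometimes pass over an action that an active subsequence still considers feasible. We keep a weight $w(a,S)$ that grows when $a$ is passed over on $S$ and vanishes once $a$ is infeasible on $S$. We also keep a weight $v(S)$ that grows when the agent's violations on $S$ are too frequent. Each action becomes a candidate with odds equal to the ratio of the two kinds of weight.

\begin{algorithm}[H]
\KwIn{A parameter $\eta\in(0,1/2]$}
Initialize $w(a,S)=1$ and $v(S)=1$ for all $a\in\cA$ and $S\in\cS$\;
\For{$t=1$ \KwTo $T$}{
Set $W_t(a)=\sum_{S\in\cS_t}w(a,S)$, \ $V_t=\sum_{S\in\cS_t}v(S)$, \ and $\alpha_t(a)=W_t(a)/(W_t(a)+V_t)$\;
Make each action $a$ a candidate independently with probability $\alpha_t(a)$\;
Receive $p_t$, and let $\succ$ be the strict ranking of the actions by $u(\cdot,p_t)$\;
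Play the highest-ranked candidate. If there is none, draw $a_t$ in proportion to $W_t$ (uniformly if $W_t\equiv0$)\;
Set $\rho_t(a)=\prod_{a'\succ a}(1-\alpha_t(a'))$, \ $\pi_t(a)=\rho_t(a)\alpha_t(a)$, \ and $\sigma_t(a)=\rho_t(a)(1-\alpha_t(a))$\;
Observe $y_t$. Set $\ell_t=\langle\pi_t,z_t\rangle$ and $\ell'_t=\langle W_t,z_t\rangle/\sum_aW_t(a)$, with $0/0=0$\;
\For{$S\in\cS_t$}{
$w(a,S)\gets w(a,S)\,(1-z_t(a))\,(1+\eta\sigma_t(a)+\ell'_t/2)$ for every $a$\;
$v(S)\gets v(S)\,(1+\ell_t/2-\eta)$\;
}
}
\caption{Best Response within a Random Candidate Set}\label{alg:random-sets}
\end{algorithm}

Here $\pi_t(a)$ is the probability that $a$ is the highest-ranked candidate, and $\sigma_t(a)$ is the probability that no candidate ranks at or above $a$. The weights $v(S)$ stay positive, so $\alpha_t$ is well defined. All weights are functions of the public history, so this is a response rule, and it can be evaluated in polynomial time.

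\begin{proposition}\label{prop:random-sets}
Let $\Lambda_0=\ln((K+1)m)$. For all predictions and outcomes, every $S\in\cS$, and every $b\in\cA_S^\bc$,
\[
\sum_{t\in S}\sigma_t(b)\le\frac{2\Lambda_0}\eta
\qquad\text{and}\qquad
\sum_{t\in S}\langle q_t,z_t\rangle\le8\eta|S|+8\Lambda_0.
\]
\end{proposition}

\begin{proof}
The choice of $\alpha_t$ gives the identity $W_t(a)\sigma_t(a)=V_t\pi_t(a)$. Writing $Z_t=\langle W_t,z_t\rangle$, we deduce
\[
\langle W_t,\sigma_t\rangle\le V_t,\qquad
V_t\ell_t=\sum_aW_t(a)\sigma_t(a)z_t(a)\le Z_t.
\]
Let $\Phi$ be the sum of all the weights $w(a,S)$ and $v(S)$. Since $(1-z)(1+x)\le1-z+x$ for $x,z\ge0$, the change of $\Phi$ in round $t$ is at most
\[
\Big(-Z_t+\eta\langle W_t,\sigma_t\rangle+\frac{Z_t}2\Big)+\Big(\frac{V_t\ell_t}2-\eta V_t\Big)\le0.
\]
So no weight ever exceeds the initial total $e^{\Lambda_0}$.

The weight $w(b,S)$ is never set to zero, and $\eta\sigma_t(b)+\ell_t'/2\in[0,1]$. Taking the logarithm of its final value gives
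\[
\frac12\sum_{t\in S}\Big(\eta\sigma_t(b)+\frac{\ell'_t}2\Big)\le\Lambda_0.
\]
This proves the first claim, and also $\sum_{t\in S}\ell'_t\le4\Lambda_0$. For $v(S)$, note that
\[
\ln(1+\ell_t/2-\eta)\ge\ln(1+\ell_t/2)+\ln(1-\eta)\ge\ell_t/4-2\eta.
\]
Hence $\sum_{t\in S}\ell_t\le8\eta|S|+4\Lambda_0$. For $t\in S$ we have $W_t(b)>0$, so the action drawn when there is no candidate violates with probability $\ell'_t$. Thus $\langle q_t,z_t\rangle\le\ell_t+\ell'_t$, and the second claim follows.
\end{proof}

\begin{theorem}\label{thm:random-sets}
Suppose each agent runs Algorithm~\ref{alg:random-sets}. There is a polynomial-time forecaster such that, with probability at least $1-\delta$, for every agent and every $S\in\cS$,
\begin{gather*}
\Reg_\ext(S)=O\Big(\sqrt{|S|\Lambda}+\frac\Lambda\eta\Big),\qquad
\Reg_\swap(S)=O\Big(\sqrt{K|S|\Lambda}+\frac{K\Lambda}\eta\Big),\\
\Viol(S)\le\min\big\{Km,\ O(\eta|S|+\Lambda)\big\}.
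\end{gather*}
\end{theorem}

\begin{proof}
Fix $\phi:\cA\to\cA_S^\bc$. In each round,
\[
u(\phi(a_t),p_t)-u(a_t,p_t)\le\sum_{b\in\phi(\cA)}\1[b\succ a_t].
\]
If $b\succ a_t$, then no candidate ranks at or above $b$. This event has probability $\sigma_t(b)$. Proposition~\ref{prop:random-sets} therefore gives $\PReg(\phi,S)\le2|\phi(\cA)|\Lambda_0/\eta$, and both regret bounds follow from Theorem~\ref{thm:transfer}.

In a round of $S$, the action played has $W_t(a_t)>0$. A violation thus sets at least one of the $Km$ weights $w(a,S')$ to zero for the first time, so $\Viol(S)\le Km$. The other bound follows from Proposition~\ref{prop:random-sets} and Lemma~\ref{lem:concentration}, as in the proof of Theorem~\ref{thm:nomination}.
\end{proof}

\begin{corollary}\label{cor:balanced}
Each of the following holds for all agents with probability at least $1-\delta$.
\begin{enumerate}
\item With $\eta=\min\{1/2,\sqrt{\Lambda/T}\}$, both $\Reg_\ext(S)$ and $\Viol(S)$ are $O(\sqrt{T\Lambda})$ for all $S\in\cS$.
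\item With $\eta=\min\{1/2,\sqrt{K\Lambda/T}\}$, both $\Reg_\swap(S)$ and $\Viol(S)$ are $O(\sqrt{KT\Lambda})$ for all $S\in\cS$.
\item Let $\cS$ consist of all intervals, fix $k\ge1$, and set $\eta=\min\{1/2,\sqrt{k\Lambda/T}\}$. Suppose $b_1,\dots,b_T$ changes value fewer than $k$ times and $z_t(b_t)=0$ for all $t$. Then both $\sum_t(u(b_t,y_t)-u(a_t,y_t))$ and $\Viol(1:T)$ are $O(\sqrt{kT\Lambda})$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\eta=1/2$, each claimed bound is of order at least $T$ and is trivial. Otherwise substitute $\eta$ into Theorem~\ref{thm:random-sets}. For the third claim, sum over the at most $k$ intervals $I$ on which $b_t$ is constant, and use $\sum_I\sqrt{|I|}\le\sqrt{kT}$.
\end{proof}

\subsection{Stateless Agents with Affine Constraints}

For affine constraints, \citet{BLR25b} let agents act on predicted feasibility and keep no state. Their $T^{2/3}$ rate can be improved in this model too. Let
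\[
\kappa(a,y)=\max\{0,\max_jc_j(a,y)\}.
\]
Under the \emph{stateless rule}, the agent plays the action $a(p_t)$ that maximizes $u(\cdot,p_t)$ subject to $\kappa(\cdot,p_t)\le\eta$. If no action qualifies, $a(p_t)$ is a minimizer of $\kappa(\cdot,p_t)$. The improvement comes from a bet that never loses on a benchmark action, and so can be placed at a constant stake.

\begin{theorem}\label{thm:stateless}
Suppose every $c_j(a,\cdot)$ is affine and each agent uses the stateless rule. Let $\Lambda_J=\Lambda+\ln J$. There is a polynomial-time forecaster such that, with probability at least $1-\delta$, for every agent and every $S\in\cS$, the regret bounds of Theorem~\ref{thm:random-sets} hold with $\Lambda_J$ in place of $\Lambda$, and
\[
\CCV(S)\le\eta|S|+O\big(\sqrt{|S|\Lambda_J}\big).
\]
\end{theorem}

\begin{proof}
To the bets in the proof of Theorem~\ref{thm:transfer}, add the following for every agent, $S\in\cS$, $b\in\cA$, $j\in[J]$, and $\theta\in\Theta$:
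\[
g_t(p,y)=\1[t\in S]\big(\kappa(b,p)-\kappa(b,y)\big),\qquad
g'_t(p,y)=\theta\1[t\in S]\big(c_j(a(p),y)-c_j(a(p),p)\big).
\]
The first is a bet because $\kappa(b,\cdot)$ is convex, takes values in $[0,1]$, and has a subgradient of norm at most $2$ at every point. The second is a bet because it is affine in $y$, vanishes at $y=p$, and is bounded by $1/2$. With the longer list of bets, the proof of Theorem~\ref{thm:transfer} applies with $\Lambda_J$ in place of $\Lambda$.

For $b\in\cA_S^\bc$ and $t\in S$ we have $\kappa(b,y_t)=0$. The first bet then gives
\begin{equation}\label{eq:kappa}
\sum_{t\in S}\kappa(b,p_t)\le2\sum_{t\in S}\ln\big(1+\kappa(b,p_t)\big)=O(\Lambda_J).
\end{equation}
So $b$ fails to qualify in only $O(\Lambda_J/\eta)$ rounds of $S$. In the other rounds, $u(b,p_t)\le u(a_t,p_t)$. Hence $\PReg(\phi,S)\le O(|\phi(\cA)|\Lambda_J/\eta)$ for $\phi:\cA\to\cA_S^\bc$, which yields the regret bounds.

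In both cases of the rule, $c_j(a_t,p_t)\le\eta+\kappa(b,p_t)$. Choosing the stake as in the proof of Theorem~\ref{thm:transfer}, the second bet gives
\[
\sum_{t\in S}\big(c_j(a_t,y_t)-c_j(a_t,p_t)\big)\le O\big(\sqrt{|S|\Lambda_J}+\Lambda_J\big).
\]
Combine these two facts with \eqref{eq:kappa}. The additive $\Lambda_J$ can be dropped because $\CCV(S)\le|S|$.
\end{proof}

\section{Lower Bounds on Constraint Violation}\label{sec:lower}

All our lower bounds use one agent with one linear constraint: $d=2K$, $u(a,y)=y_a$, and $c_1(a,y)=y_{K+a}$. An outcome thus lists a utility and a cost for each action. All costs will be $0$ or $1$, so $\CCV=\Viol$. Utilities and costs that we do not specify are $0$.

A \emph{learner} is any randomized online algorithm for choosing actions. This includes every pairing of a forecaster with a response rule. An outcome sequence is \emph{admissible} if $\cA^\bc_{1:T}\ne\emptyset$. A learner \emph{has external regret $R$} on $S$ if $\E[\max\{\Reg_\ext(S),0\}]\le R$ for every fixed admissible sequence, and likewise for swap regret. The default is $S=[T]$. Each proof constructs a distribution over admissible sequences. A lower bound on the average violation then holds for some fixed sequence.

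\begin{theorem}\label{thm:lb-external}
Let $\log_2K\le R\le T/48$ and $n_R=\ln(T/R)$. For every learner with external regret $R$, there is an admissible sequence on which
\[
\E[\CCV(1:T)]=\Omega\Big(n_R\ln\Big(1+\frac K{n_R}\Big)\Big).
\]
\end{theorem}

For $R\le T^{1-\Omega(1)}$ this is $\Omega(\Gamma)$. It matches Theorem~\ref{thm:main} with $N=1$ and $\delta=1/T$ whenever $\ln K\le T^{1-\Omega(1)}$.

\begin{proof}
Set
\[
k=\min\Big\{\Big\lfloor\log_{16}\frac T{3R}\Big\rfloor,\Big\lfloor\frac K2\Big\rfloor\Big\}\ge1,\qquad
s=\Big\lfloor\log_2\frac Kk\Big\rfloor\ge1,\qquad
\lambda_i=16^i\Big\lceil\frac Rs\Big\rceil,\qquad L_i=s\lambda_i.
\]
Since $s\le R$, we have $R\le L_0\le2R$, and so $\sum_{i=1}^kL_i\le3\cdot16^kR\le T$.

Choose $k$ disjoint groups of $2^s$ actions. The sequence begins with $k$ phases, where phase $i$ consists of $s$ segments of length $\lambda_i$. During phase $i$, every action in group $i$ has utility $1$. At the start of the phase, the whole group is \emph{live}. Each segment contains one \emph{test round}, whose position is uniform and independent of everything else. In that round, the live set is replaced by a uniformly random half of itself, and all members of the group outside the new live set have cost $1$. One action in each group never has a cost, so the sequence is admissible.

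Let $M_i$ count the rounds of phase $i$ in which the learner plays outside group $i$. Replacing all outcomes after phase $i$ by zero does not change the distribution of $M_i$. On the resulting sequence, the regret against the last live action of group $i$ is at least $M_i-\sum_{j=1}^{i-1}L_j$. Therefore
\[
\E[M_i]\le R+\sum_{j=1}^{i-1}L_j\le\sum_{j=0}^{i-1}L_j\le\frac{L_i}{15}.
\]

Fix a segment of phase $i$. Let $h^*$ be its test position, and let $M$ count its rounds played outside the group. Let $o_h$ be the probability of playing outside the group at position $h$, given $h^*\ge h$. What the learner has seen before position $h$ has the same distribution for every value of $h^*\ge h$. So $o_h$ is also the probability given $h^*=h$. Since $\Pr[h^*\ge h]\ge1/2$ for $h\le\lambda_i/2$, we have $\E[M]\ge\frac12\sum_{h\le\lambda_i/2}o_h$. Hence the learner plays inside the group in the test round with probability
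\[
\frac1{\lambda_i}\sum_{h=1}^{\lambda_i}(1-o_h)\ge\frac12-\frac1{\lambda_i}\sum_{h\le\lambda_i/2}o_h\ge\frac12-\frac{2\E[M]}{\lambda_i}.
\]
Over the $s$ segments, these probabilities sum to at least $s/2-2s/15\ge s/3$. Each such play has cost $1$ with conditional probability at least $1/2$. The expected violation is thus at least $ks/6$.

If $k=\lfloor K/2\rfloor$, this is $\Omega(K)$, and $K\ge n_R\ln(1+K/n_R)$. Otherwise $\Omega(n_R)\le k\le n_R$ and $s=\Omega(\ln(1+K/k))$, which again gives the claim.
\end{proof}

The other two lower bounds share a construction. A \emph{trial} of an action is a block of $\lambda$ consecutive rounds. With probability $1/2$ the trial is \emph{clean}, and no action has a cost. Otherwise the action on trial has cost $1$ in one uniformly random round of the block. Different trials are independent, and utilities do not depend on these choices.

\begin{lemma}\label{lem:trial}
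Let $X$ be the number of rounds of a trial in which the learner plays the action on trial, and let $A=\E[X\mid\text{clean}]$. The expected violation in the trial is $A/(2\lambda)$, and $\E[X]\le A+\lambda/4$.
\end{lemma}

\begin{proof}
Given that the cost occurs at position $h$, the learner's actions up to and including position $h$ are distributed as in a clean trial. Averaging over $h$ gives the first claim. It also gives $\E[X\mid\text{not clean}]\le A+\E[\lambda-h]\le A+\lambda/2$, and hence the second claim.
\end{proof}

\begin{theorem}\label{thm:lb-swap}
For every learner with swap regret $R\ge1$, there is an admissible sequence on which
\[
\E[\CCV(1:T)]\ge\frac1{10}\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac T{2\cdot10^6R}\Big\rfloor\Big\}.
\]
\end{theorem}

In particular, the $K-1$ violations in Remark~\ref{rem:swap} are optimal up to a constant factor when $K^3\Lambda$ is at most a small constant times $T$.

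\begin{proof}
Let $k$ be the minimum in the statement, and assume $k\ge1$. Put $\lambda=\lfloor T/k\rfloor$, $T'=k\lambda\ge T/2$, and $\gamma=10^{-4}/k$. Then $kR\le10^{-6}T'$.

Choose $k$ disjoint pairs of actions $(b_i,b_i^+)$, and split the first $T'$ rounds into $k$ blocks. Block $i$ is a trial of $b_i^+$. In that block, $b_i$ has utility $0.51$, $b_i^+$ has utility $0.51+\gamma$, the actions in pairs $j>i$ have utility $0.5$, and all other actions have utility $0$. Call a play in block $i$ \emph{early} if it belongs to a pair $j>i$, and \emph{late} if it has utility $0$. We apply the regret bound to three kinds of maps, each with its range in the benchmark.

\emph{Late plays are rare.} The constant map to $b_k$ gains at least $0.5$ on each late play and loses at most $0.0101$ on any other play in the blocks. So the expected number of late plays is at most $2R+0.0202T'\le0.021T'$.

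\emph{Early plays are rare.} Fix $i$ and replace all outcomes after block $i$ by zero. Send every action in a pair $j>i$ to $b_i$, send $b_j^+$ to $b_j$ for $j\le i$, and leave the other actions unchanged. The first change gains $0.01$ on each early play in block $i$ and has no effect on earlier blocks. The second loses at most $\gamma T'$ in total. So block $i$ has at most $100(R+\gamma T')$ early plays in expectation. The sum over all blocks is at most $0.011T'$.

\emph{The actions on trial are played often.} Send both actions of pair $i$ to $b_i^+$ if trial $i$ is clean, and to $b_i$ otherwise. Leave unpaired actions unchanged. Let $X_i$ and $A_i$ be as in Lemma~\ref{lem:trial}, and let $Q$ be the total number of early and late plays. The two actions of pair $i$ have equal utility outside block $i$, so this map gains at least
\[
\gamma\Big(\lambda\cdot\#\{\text{clean trials}\}-\sum_iX_i-Q\Big).
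\]
Taking expectations and using Lemma~\ref{lem:trial},
\[
0.01T'\ge\frac R\gamma\ge\frac{T'}2-\sum_iA_i-\frac{T'}4-0.032T'.
\]
Hence $\sum_iA_i\ge T'/5$, and the expected violation is $\sum_iA_i/(2\lambda)\ge k/10$.
\end{proof}

\begin{theorem}\label{thm:lb-subsequence}
Fix $k$ disjoint intervals of length $\lambda$ in $[T]$. If a learner has external regret $\lambda/4$ on each of them, there is an admissible sequence on which $\E[\CCV(1:T)]\ge k/4$.
\end{theorem}

\begin{proof}
Give one action utility $1$ throughout, and make each interval a trial of that action. If trial $i$ is clean, the regret on it is $\lambda-X_i$. Thus $(\lambda-A_i)/2\le\lambda/4$, so $A_i\ge\lambda/2$. By Lemma~\ref{lem:trial}, each trial contributes at least $1/4$ to the expected violation.
\end{proof}

Taking $\lambda$ polylogarithmic in $T$ shows that regret $\tilde O(\sqrt{|S|})$ on all intervals $S$ forces violation $T/\mathrm{polylog}(T)$. Some additive term such as $\Lambda/\eta$ in Theorem~\ref{thm:random-sets} is therefore unavoidable. We also obtain the trade-off announced in the introduction.

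\begin{corollary}\label{cor:tradeoff}
There is an absolute constant $C$ with the following property. Let $m\ge2$ and $C\sqrt{T\ln(KmT)}\le R\le T/5$. Consider the smallest expected violation that can be guaranteed together with external regret $R$ on every subsequence, in the worst case over collections of at most $m$ subsequences. It lies between
\[
\Omega\big(\min\{m,\ T/R\}\big)\qquad\text{and}\qquad O\big(\min\{m\Gamma,\ (T/R)\ln(KmT)\}\big).
\]
\end{corollary}

\begin{proof}
For the lower bound, let $\lambda=\lceil4R\rceil\le T$. Take $[T]$ together with $\min\{m-1,\lfloor T/\lambda\rfloor\}$ disjoint intervals of length $\lambda$, and apply Theorem~\ref{thm:lb-subsequence}.

For the upper bound, take $N=1$ and $\delta=1/T$, so that the failure event adds at most $1$ to the expected regret. The nomination rule has expected violation at most $11m\Gamma$. Algorithm~\ref{alg:random-sets}, with $\eta$ a sufficiently large constant times $\Lambda/R$, has expected violation $O(T\Lambda/R)$ by Proposition~\ref{prop:random-sets}. For $C$ large enough, $\eta\le1/2$ and both rules have regret at most $R$.
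\end{proof}

\appendix

\section{The Forecasting Algorithm}\label{app:forecaster}

The forecaster tracks the wealth of each bet and predicts so that the total wealth barely grows in expectation. It finds a suitable distribution over predictions by projected gradient ascent \citep{Z03}.

\begin{algorithm}[H]
\KwIn{Bets $(g_{t,i},\xi_{t,i})$ for $i\in[M]$}
Initialize $\omega_{1,i}=1$ for all $i$, and set $I=4dT^2$\;
\For{$t=1$ \KwTo $T$}{
Observe $x_t$. Let $\bar\xi(p)=\sum_i\omega_{t,i}\xi_{t,i}(p)/\sum_i\omega_{t,i}$, or $\bar\xi\equiv0$ if all $\omega_{t,i}$ vanish\;
Set $p^1=0$, and for $k=1,\dots,I$ let $p^{k+1}$ be the Euclidean projection of $p^k+\bar\xi(p^k)/(4T)$ onto $\cY$\;
Announce $p_t=p^k$ for a uniformly random $k\in[I]$\;
Observe $y_t$ and set $\omega_{t+1,i}=\omega_{t,i}(1+g_{t,i}(p_t,y_t))$ for all $i$\;
}
\caption{Forecasting against Bets}\label{alg:forecaster}
\end{algorithm}

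\begin{proof}[Proof of Lemma~\ref{lem:bets}]
Fix a round and $y\in\cY$. Projection does not increase the distance to $y$, and $\|\bar\xi\|_2\le2$. Therefore
\[
\langle\bar\xi(p^k),y-p^k\rangle\le2T\big(\|y-p^k\|_2^2-\|y-p^{k+1}\|_2^2\big)+\frac1{2T}.
\]
The average over $k\in[I]$ is at most $2Td/I+1/(2T)=1/T$. Given the past, $x_t$, and $Y_t$, the outcome $y_t$ is independent of the random index $k$. By the definition of a bet, the nonnegative total $\sum_i\omega_{t,i}$ thus grows by a factor of at most $1+1/T$ in conditional expectation. So $\E[\sum_i\omega_{T+1,i}]\le eM$, and Markov's inequality completes the proof.
\end{proof}

\section{Tempering for Convex Losses and Constraints}\label{app:convex}

Here we apply tempering to a single learner in constrained online convex optimization, with notation local to this section. The action set $\cA\subset\bR^d$ is compact and convex with nonempty interior. After the learner chooses $a_t\in\cA$, the adversary reveals a convex loss $f_t:\cA\to[0,1]$ and a convex constraint $g_t:\cA\to[-1,1]$. At regret $\tilde O(\sqrt{dT})$, the violation bound of \citet{SV25} is $\tilde O(d\sqrt T)$. The following bound is polylogarithmic in $T$. The algorithm uses exact integrals, and we make no claim about its running time.

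\begin{theorem}\label{thm:convex}
Let $T\ge3$. There is a deterministic algorithm such that, for every $b\in\cA$ with $g_t(b)\le0$ for all $t$,
\[
\sum_{t=1}^T\big(f_t(a_t)-f_t(b)\big)\le1+3\sqrt{dT\ln T},\qquad
\sum_{t=1}^T\max\{g_t(a_t),0\}\le1+8d\ln T\,\ln(T+2).
\]
\end{theorem}

\begin{proof}
Let $H=d\ln T\ge1$. If $H>T$ both bounds are trivial, so assume $H\le T$. Let $\mu$ be the uniform probability measure on $\cA$. Put $F_t=\sum_{s\le t}f_s$ and
\[
C_t=\{a\in\cA:g_s(a)\le1/T\text{ for all }s<t\}.
\]
Start with $\tau_1=2\sqrt{T/H}\ge2$. In round $t$, let $q_t$ have $\mu$-density proportional to $\1_{C_t}e^{-F_{t-1}/\tau_t}$, and play its mean $a_t$. Then set
\[
\ell_t=q_t(\{g_t>1/T\}),\qquad\tau_{t+1}=\tau_t\big(1+\ell_t/(4H)\big).
\]
The set $(1-1/T)b+\cA/T$ has measure $e^{-H}$. By convexity it lies in every $C_t$, and $F_T\le F_T(b)+1$ on it. In particular, $q_t$ is well defined.

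Let $\Psi_t=\tau_t\ln\int_{C_t}e^{-F_{t-1}/\tau_t}\,d\mu$. Then $\Psi_1=0$ and $\Psi_{T+1}\ge-F_T(b)-1-H\tau_{T+1}$. By the power mean inequality, an expression of this form is nonincreasing in the temperature. Hence
\[
\Psi_{t+1}\le\Psi_t+\tau_t\ln\E_{a\sim q_t}\Big[\1[g_t(a)\le1/T]\,e^{-f_t(a)/\tau_t}\Big].
\]
Since $\tau_t\ge2$, we have $1/2\le e^{-f_t/\tau_t}\le1-f_t/\tau_t+1/(2\tau_t^2)$. By Jensen's inequality for $f_t$, the expectation is therefore at most $1-f_t(a_t)/\tau_t+1/(2\tau_t^2)-\ell_t/2$. Using $\ln x\le x-1$ and the temperature update, we get
\[
\Psi_{t+1}\le\Psi_t-f_t(a_t)+\frac1{2\tau_1}-2H(\tau_{t+1}-\tau_t).
\]
Summing over $t$ gives
\[
\sum_{t=1}^T\big(f_t(a_t)-f_t(b)\big)\le1+\frac T{2\tau_1}+2H\tau_1-H\tau_{T+1}.
\]
The regret bound follows from $\tau_{T+1}\ge\tau_1$. The left side is at least $-T$ and $H\tau_1\ge2$, so
\[
\frac{\tau_{T+1}}{\tau_1}\le2+\frac{1+5T/4}2\le T+2.
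\]
Taking logarithms gives $\sum_t\ell_t\le8H\ln(T+2)$. Finally, Jensen's inequality gives $\max\{g_t(a_t),0\}\le\ell_t+1/T$.
\end{proof}

\section{A Martingale Inequality}

We use the following standard form of Freedman's inequality.

\begin{lemma}\label{lem:concentration}
Let $(\cG_t)$ be a filtration, let $X_t\in[-1,1]$ be $\cG_{t+1}$-measurable, and fix $\theta\in(0,1]$. With probability at least $1-\delta$,
\[
\sum_{t=1}^TX_t\le\sum_{t=1}^T\E[X_t\mid\cG_t]+\theta\sum_{t=1}^T\E[X_t^2\mid\cG_t]+\frac{\ln(1/\delta)}\theta.
\]
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
\[
\E[e^{\theta X_t}\mid\cG_t]\le\exp\big(\theta\E[X_t\mid\cG_t]+\theta^2\E[X_t^2\mid\cG_t]\big).
\]
So the exponential of $\sum_{s\le t}\big(\theta X_s-\theta\E[X_s\mid\cG_s]-\theta^2\E[X_s^2\mid\cG_s]\big)$ is a nonnegative supermartingale starting at $1$. Apply Markov's inequality at $t=T$.
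\end{proof}

\end{document}
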